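# Identifiability of Disjunctive Features: A Sagiv–Yannakakis Theorem for Linear Dependence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the relational framework of Kimelfeld and Ré, a sequence of connected conjunctive features is identifiable unless two of them are equivalent. Once features may use disjunction, a linear dependence can involve any number of inequivalent queries. We ask how large a database must be in order to refute a claimed dependence. For $n$ unions of conjunctive queries with at most $w$ atoms per disjunct, we show that $w\log_2(n+1)$ facts suffice, and that this bound is attained. Moreover, the conjunction of $O(\log(n+1)\log(w+1))$ of the disjuncts always provides a refutation. Consequently, identifiability and VC dimension of connected unions can be computed in quasi-polynomial time, given an oracle for query evaluation. For every fixed $w\ge 2$ no oracle is needed, the running time is $N^{O(\log N)}$ on inputs of size $N$, and this is optimal under the Exponential Time Hypothesis.

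**Keywords:** Feature engineering; identifiability; unions of conjunctive queries; quasi-polynomial time

## 1. INTRODUCTION

The weights of a linear model are determined by data only if the columns of the feature matrix are independent. Kimelfeld and Ré [11] turned this requirement into a static-analysis problem. A sequence of feature queries, called a *statistic*, is *identifiable* if some database makes its columns independent. They proved that a statistic of connected conjunctive queries (CQs) is identifiable precisely when no two of its queries are equivalent. Thus, for CQs, it is enough to compare the features in pairs.

### 1.1 Disjunctive Features

Pairwise comparison fails for unions of conjunctive queries (UCQs). Suppose that a fraud detector has three features, stating that a transaction is foreign, online, and made at night. An engineer adds the features "at least one of these holds," "at least two hold," and "all three hold." No two of the six queries are equivalent. Yet on every database, the first three columns have the same sum as the last three.

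For two UCQs, the classical result of Sagiv and Yannakakis [16] tells us where to look: if the queries differ, then they differ on the canonical database of a single disjunct. We ask for the analogous statement for linear dependence. *If a linear equation among $n$ UCQs is false, how many facts, and how many disjuncts, does it take to refute it?*

There is an easy bound. Given a refutation, keep one satisfied disjunct for each satisfied feature. This leaves $n$ disjuncts and $nw$ facts, where $w$ is the number of atoms per disjunct. It gives an exponential search, and places identifiability in $\Sigma_2^P$, or in NP when evaluation is tractable. For linear *inequalities* the bound is optimal, as shown by the claim that at most $n-1$ of $n$ unrelated features hold.

### 1.2 Results

For equations, the dependence on $n$ is only logarithmic.

- A false equation is refuted by at most $w\log_2(n+1)$ facts, besides the one that declares the entity. This is attained for every $w$ whenever $n+1$ is a power of two (Theorem 4.1).
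- It is also refuted by the canonical database of a conjunction of $O(\log(n+1)\log(w+1))$ disjuncts (Theorem 4.2).
- For connected UCQs, identifiability and VC dimension are computable in quasi-polynomial time with an NP oracle. The oracle is unnecessary if the disjuncts are acyclic or of bounded size (Theorem 5.1).
- Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $N^{o(\log N)}$, even for unary relations and $w=2$ (Theorem 5.2). This matches the upper bound for every fixed $w\ge2$.

So, under ETH, identifiability of connected acyclic UCQs is neither in polynomial time nor NP-hard. In particular, it is harder than containment of such queries, which is in polynomial time.

### 1.3 Organization

Section 2 fixes notation, and Section 3 expresses the computational problems through one vector space. Section 4 proves the bounds on refutations, and Section 5 draws the complexity consequences. Sections 6 and 7 discuss earlier work and open problems. The appendix contains two additional hardness proofs.

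## 2. PRELIMINARIES

### 2.1 Instances and Queries

We use the framework of [11]. An *entity schema* is a relational schema with a distinguished unary symbol $\eta$. An *instance* $I$ is a finite set of facts, and its *entities* are the constants $e$ with $\eta(e)\in I$. A *pointed instance* is a pair $(I,e)$ where $e$ is an entity of $I$. Its *size* is the number of facts other than $\eta(e)$.

All queries have a single head variable $x$. CQs have no constants or built-in relations, and $x$ occurs in the body. A UCQ is a nonempty finite disjunction of CQs, called its *disjuncts*. A CQ is *connected* if the incidence graph of its atoms and variables is connected, and a UCQ is connected if all of its disjuncts are. A query $\pi$ *selects* $(I,e)$ if $e\in\pi(I)$, and *rejects* it otherwise. We write $[\pi](I,e)=1$ in the first case and $[\pi](I,e)=0$ in the second.

### 2.2 Statistics

A *statistic* is a sequence $\Pi=(\pi_1,\dots,\pi_n)$ of UCQs with $n\ge1$. It is connected if every $\pi_i$ is. The *feature vector* $\Pi^I(e)\in\{-1,1\}^n$ has the entries $2[\pi_i](I,e)-1$. The matrix $[\Pi^I]$ has one such row for each entity of $I$.

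The *width* of $\Pi$ is the least $w\ge 1$ such that every disjunct has at most $w$ atoms other than $\eta(x)$. Throughout, $N$ is the encoding length of $\Pi$ and its schema, $\Delta$ is the set of disjuncts occurring in $\Pi$, and
$$L=\log_2(n+1).$$

### 2.3 Canonical Instances

By renaming, we may use the same constant $e$ as the distinguished entity of every pointed instance, and then omit it from the notation. We write $I\to I'$ if there is a homomorphism from $I$ to $I'$ that fixes $e$.

For $q\in\Delta$, the instance $I_q$ consists of $\eta(e)$ and the atoms of $q$, with $x$ replaced by $e$ and the other variables replaced by fresh constants. Distinct $I_q$ share only the constant $e$. For $D\subseteq\Delta$, the *canonical instance* of the conjunction of $D$ is
$$I_D=\{\eta(e)\}\cup\bigcup_{q\in D}I_q .$$
The *type* $\mathrm{tp}(I)$ is the set of disjuncts in $\Delta$ that select $(I,e)$. The following are standard [2].

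- **(H1)** $D\subseteq \mathrm{tp}(I)$ if and only if $I_D\to I$.
- **(H2)** If $I\to I'$, then $\mathrm{tp}(I)\subseteq\mathrm{tp}(I')$.

FACT 2.1. *If $M$ is an intersection of one or more types, then $\mathrm{tp}(I_M)=M$.*

Indeed, $M\subseteq\mathrm{tp}(I_M)$ by (H1). By (H1) and (H2), every type that contains $M$ also contains $\mathrm{tp}(I_M)$.

## 3. COMPUTATIONAL PROBLEMS

The following three notions are from [11]. A statistic $\Pi$ is *linearly identifiable* if there is an instance $I$ such that no nonzero vector $\mathbf c$ satisfies $[\Pi^I]\,\mathbf c=\mathbf 0$. It is *affinely identifiable* if this holds when $\mathbf c$ ranges over the nonzero vectors whose entries sum to zero. Its *VC dimension* is the largest number of entities in a *shattered* instance, that is, one where every $\pm1$ labeling of the entities is realized by a linear classifier $\mathbf c\cdot\Pi^I(e)\ge c_0$.

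When discussing VC dimension, we assume that queries apply $\eta$ only to the head variable. Then deleting the $\eta$-fact of one entity does not affect the features of another.

The *row space* $R(\Pi)\subseteq\mathbb R^{n+1}$ is the span of the vectors $(1,\Pi^I(e))$ over all pointed instances. Let $R'(\Pi)$ be its projection to the last $n$ coordinates.

PROPOSITION 3.1. *Let $\Pi$ be a connected statistic.*

1. *$\Pi$ is linearly identifiable if and only if $R'(\Pi)=\mathbb R^n$.*
2. *$\Pi$ is affinely identifiable if and only if $R'(\Pi)$ and the all-ones vector together span $\mathbb R^n$.*
3. *The VC dimension of $\Pi$ is $\dim R(\Pi)$.*

PROOF. Choose pointed instances whose vectors form a basis of $R(\Pi)$, rename their constants apart, and let $I$ be their union. A homomorphism from a connected CQ to $I$ stays within one part, so the distinguished entities keep their feature vectors. Hence the rows of $[\Pi^I]$ span $R'(\Pi)$. The rows of every other instance lie in $R'(\Pi)$ as well. Parts 1 and 2 follow.

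For Part 3, we claim that an instance is shattered if and only if its vectors $(1,\Pi^I(e))$ are linearly independent. If they are, then an affine function can interpolate any labeling. If they have a dependence with coefficients $\mu_e$, then $\sum_e\mu_e=0$, so both signs occur. No classifier then accepts exactly the entities with $\mu_e>0$, since the sum $\sum_e\mu_e(\mathbf c\cdot\Pi^I(e)-c_0)$ would be both zero and positive.

So the VC dimension is at most $\dim R(\Pi)$. The union above attains this value once we delete the $\eta$-facts of the undistinguished entities. $\square$

A *score* over $\Pi$ is a function
$$F=c_0+c_1[\pi_1]+\dots+c_n[\pi_n]$$
with real coefficients. Equivalently, it is an affine function of the feature vector. A *witness* for $F$ is a pointed instance on which $F\neq0$, that is, a refutation of the equation $F=0$. A score without witnesses is an *identity*. Identities correspond to the vectors orthogonal to $R(\Pi)$, which gives the following.

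FACT 3.2. *If a set of pointed instances contains a witness for every score that is not an identity, then its vectors $(1,\Pi^I(e))$ span $R(\Pi)$.*

## 4. SMALL WITNESSES W.R.T. UCQS

In this section, queries need not be connected.

### 4.1 Results

A witness $(I,e)$ is *minimal* if $(I',e)$ is not a witness for any proper subset $I'$ of $I$ that contains $\eta(e)$. Every witness contains a minimal one.

THEOREM 4.1. *Let $F$ be a score over a statistic of $n$ UCQs and width $w$. Every minimal witness for $F$ has size at most $w\log_2(n+1)$.*

Enumerating all instances of this size takes time exponential in $w$. The next theorem avoids this cost.

THEOREM 4.2. *Let $F$ be a score over a statistic of $n$ UCQs and width $w$. If $F$ is not an identity, then it has a witness $I_D$ with $D\subseteq\Delta$ and*
$$|D|\le\lfloor L\rfloor+\lceil L\ln w\rceil .$$

EXAMPLE 4.3. Let $q_1,\dots,q_s$ each be a conjunction of $w$ unary atoms on $x$, where all $sw$ relation symbols are distinct and differ from $\eta$. For every nonempty $T\subseteq\{1,\dots,s\}$ let $\pi_T=\bigvee_{j\in T}q_j$. There are $n=2^s-1$ features, and by inclusion–exclusion,
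$$\sum_{T\ne\emptyset}(-1)^{|T|+1}[\pi_T]=[q_1]\cdots[q_s].$$
Every witness for this score has size at least $sw=wL$, and every witness of the form $I_D$ has $|D|=L$. Hence Theorem 4.1 is sharp, and Theorem 4.2 is sharp up to a constant factor for every fixed $w$. $\square$

### 4.2 Hitting Functions

Let $V$ be a finite set and $\mathcal C$ a family of subsets of $V$. The *hitting function* of $\mathcal C$ maps $Y\subseteq V$ to $1$ if $Y$ intersects every member of $\mathcal C$, and to $0$ otherwise. Identify $Y$ with its characteristic vector $y\in\{0,1\}^V$. Then every real function $g$ on the subsets of $V$ has a unique multilinear expansion
$$g=\sum_{S\subseteq V}\hat g(S)\prod_{v\in S}y_v .$$
The coefficients are integers if $g$ is integer valued. Given nonnegative numbers $(u_v)_{v\in V}$, define
$$\|g\|=\sum_{S\subseteq V}|\hat g(S)|\prod_{v\in S}u_v,
\qquad
\omega(C)=\prod_{v\in C}(1+u_v).$$

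A hitting function may have exponentially many monomials. The key lemma bounds their total weight regardless of the number of sets in $\mathcal C$.

LEMMA 4.4. *Suppose that $\omega(C)\le2$ for all $C\in\mathcal C$, and let $g$ be the hitting function of $\mathcal C$. Then $\|g\|\le1$. Moreover, $\|g\|\le\omega(C)-1$ for every $C\in\mathcal C$.*

PROOF. We use induction on $|V|$. If $\mathcal C$ is empty, then $g=1$ and we are done. Otherwise the second claim implies the first, so fix $C\in\mathcal C$. If $C=\emptyset$, then $g=0$ and $\omega(C)-1=0$. These two cases cover $V=\emptyset$.

Now take $v\in C$, and let $g_0$ and $g_1$ be the restrictions of $g$ to $y_v=0$ and $y_v=1$. They are the hitting functions, over $V\setminus\{v\}$, of the families
$$\{C'\setminus\{v\}:C'\in\mathcal C\}\qquad\text{and}\qquad\{C'\in\mathcal C:v\notin C'\}.$$
Both families satisfy the hypothesis. By induction, $\|g_0\|\le\omega(C\setminus\{v\})-1$ and $\|g_1\|\le1$. Since $g=g_0+y_v(g_1-g_0)$, we get
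$$\|g\|\le(1+u_v)\|g_0\|+u_v\|g_1\|
\le(1+u_v)\bigl(\omega(C\setminus\{v\})-1\bigr)+u_v=\omega(C)-1. \qquad\square$$

LEMMA 4.5. *Let $g_1,\dots,g_n$ be the hitting functions of families $\mathcal C_1,\dots,\mathcal C_n$ over $V$. Suppose that a real combination $a_0+\sum_i a_ig_i$ is nonzero at $\emptyset$ and zero at every other subset of $V$. Then for every nonempty $U\subseteq V$, some member $C$ of some $\mathcal C_i$ satisfies $|C\cap U|\ge|U|/L$.*

PROOF. Suppose not. Then there is a real $t$ with $0<t<|U|/L$ such that $|C\cap U|\le t$ for all members $C$. Put $u_v=2^{1/t}-1$ for $v\in U$, and $u_v=0$ otherwise. Then $\omega(C)=2^{|C\cap U|/t}\le2$, so Lemma 4.4 gives $\|g_i\|\le1$ for all $i$.

The combination is a nonzero multiple of $\prod_{v\in V}(1-y_v)$, in which every multilinear monomial occurs. So every multilinear monomial occurs in one of $1,g_1,\dots,g_n$, with a coefficient of absolute value at least $1$. Therefore
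$$2^{|U|/t}=\sum_{S\subseteq V}\prod_{v\in S}u_v\le1+\sum_{i=1}^n\|g_i\|\le n+1=2^L,$$
contradicting $t<|U|/L$. $\square$

### 4.3 Proof of Theorem 4.1

Let $(I,e)$ be a minimal witness, and let $V=I\setminus\{\eta(e)\}$. We may assume $V\ne\emptyset$. For every homomorphism from a disjunct of $\pi_i$ to $I$ that sends $x$ to $e$, put its image, without $\eta(e)$, into $\mathcal C_i$. Each member of $\mathcal C_i$ has at most $w$ facts. Let $g_i$ be the hitting function of $\mathcal C_i$.

For $Y\subseteq V$, the query $\pi_i$ rejects $(I\setminus Y,e)$ exactly when $Y$ intersects every member of $\mathcal C_i$. Hence
$$F(I\setminus Y,e)=c_0+\sum_i c_i\bigl(1-g_i(Y)\bigr).$$
By minimality, this is nonzero exactly when $Y=\emptyset$. Lemma 4.5 with $U=V$ gives $w\ge|V|/L$. $\square$

COMMENT 4.6. The proof only deletes facts. So Theorem 4.1 also holds for disjuncts with constants and built-in comparisons. It holds as well when instances must satisfy constraints that are preserved under deletion, such as keys and functional dependencies. $\square$

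### 4.4 Proof of Theorem 4.2

It is not enough to cover a minimal witness by the images of a few disjuncts, since these images may overlap in ways that the conjunction does not enforce. We therefore apply Lemma 4.5 to a different ground set.

*Step 1: choosing the witness.* Let $E$ be inclusion-minimal among the types of witnesses. The value of $F$ depends only on the type, and $\mathrm{tp}(I_E)=E$ by Fact 2.1. Among the subsets of $I_E$ that contain $\eta(e)$ and have type $E$, let $J$ have the fewest facts.

Every proper subset of $J$ containing $\eta(e)$ has a type strictly contained in $E$. So $J$ is a minimal witness, and its size is at most $wL$ by Theorem 4.1.

If $h$ is a homomorphism from $J$ to itself that fixes $e$, then $h(J)\subseteq J$ has type $E$ by (H2). Hence $h(J)=J$, and $h$ permutes the constants of $J$. In particular, *every such $h$ is injective*.

*Step 2: blocks.* Call two facts of $J\setminus\{\eta(e)\}$ adjacent if they share a constant other than $e$. Call the connected components *blocks*, and let $V$ be the set of blocks. Then $|V|\le wL$. A disjunct $q\in E$ *supplies* the block $v$ if $v\to I_q$. Define
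$$E_v=\{q\in E: q\text{ does not supply }v\},\qquad M_v=\mathrm{tp}(I_{E_v}).$$
By (H1) and (H2), we have $E_v\subseteq M_v\subseteq E$.

We claim that $M_v\ne E$. Otherwise $I_E\to I_{E_v}$, which restricts to a homomorphism $f$ from $J$ to $I_{E_v}$. We also have $I_{E_v}\to J$ by (H1). The composition is injective by Step 1, so $f$ is injective, and it sends only $e$ to $e$.

Now, $f$ sends each fact of $v$ to a fact other than $\eta(e)$, which lies in some $I_q$ with $q\in E_v$. Two adjacent facts are sent into the same $I_q$, because their images share a constant other than $e$, and that constant occurs in only one $I_q$. So $f$ maps all of $v$ into a single $I_q$ with $q\in E_v$. Then $q$ supplies $v$, a contradiction.

*Step 3: applying the lemma.* For $Y\subseteq V$, let
$$M_Y=E\cap\bigcap_{v\in Y}M_v .$$
By Fact 2.1, the instance $I_{M_Y}$ has type $M_Y$. This type is $E$ if $Y=\emptyset$, and by Step 2 it is strictly smaller otherwise. So $I_{M_Y}$ is a witness exactly when $Y=\emptyset$.

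For $q\in E$, let $C_q=\{v\in V:q\notin M_v\}$. Then $q\notin M_Y$ if and only if $Y$ intersects $C_q$. Thus $1-[\pi_i](I_{M_Y},e)$, as a function of $Y$, is the hitting function of
$$\mathcal C_i=\{C_q: q\in E\text{ is a disjunct of }\pi_i\}.$$
By Lemma 4.5, for every nonempty $U\subseteq V$ there is $q\in E$ with $|C_q\cap U|\ge|U|/L$.

*Step 4: covering.* Choose disjuncts greedily, each time taking $U$ to be the set of blocks not covered by the sets $C_q$ chosen so far. After $\lceil L\ln w\rceil$ choices, at most $wL\cdot\exp(-\ln w)=L$ blocks remain. At most $\lfloor L\rfloor$ further choices cover them. Let $D\subseteq E$ be the set of chosen disjuncts.

Every block $v$ lies in $C_q$ for some $q\in D$. Then $q\notin M_v$, so $q\notin E_v$, and hence $v\to I_q$. Distinct blocks share no constant other than $e$, so these homomorphisms combine to give $J\to I_D$. By (H2),
$$E=\mathrm{tp}(J)\subseteq\mathrm{tp}(I_D)\subseteq\mathrm{tp}(I_E)=E .$$
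So $I_D$ is a witness. $\square$

COMMENT 4.7. The bound of Theorem 4.2 cannot be replaced by $L$. Take the projective plane of order three, a unary symbol $U_\ell$ for every line $\ell$, and the CQ $q_p=\bigwedge_{\ell\not\ni p}U_\ell(x)$ for every point $p$. The type of $I_D$ is the projective span of $D$. So the union of the $q_p$ over a point set $K$ selects $I_D$ exactly when that span meets $K$.

Let $K_1$ be a single point, $K_2$ the rest of a line through it, and $K_3$ the rest of the plane. A point, a line and the plane meet one, two and three of these sets, respectively. Let $K_4$ be the three sides of a triangle without its vertices, and $K_5$ its complement. A point, a line and the plane meet one, two and two of these. The difference between the two counts is a score over five features. Its witnesses $I_D$ need three disjuncts, whereas $L=\log_26<3$. $\square$

## 5. IDENTIFIABILITY AND VC DIMENSIONALITY W.R.T. UCQS

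### 5.1 Complexity Results

By *the three problems* we mean deciding linear identifiability, deciding affine identifiability, and computing the VC dimension, for a given schema and connected statistic.

THEOREM 5.1. *The three problems can be solved in time $N^{O(\log(n+1)\log(w+1))}$, given an oracle that tests whether a disjunct selects a pointed instance. No oracle is needed if the disjuncts are acyclic, or have bounded treewidth, or if $w$ is fixed. For fixed $w$, the time is $N^{O(\log N)}$.*

PROOF. Let $\tau=\lfloor L\rfloor+\lceil L\ln w\rceil$. Compute the vector $(1,\Pi^{I_D}(e))$ for each of the at most $(|\Delta|+1)^\tau$ sets $D\subseteq\Delta$ with $|D|\le\tau$. By Theorem 4.2 and Fact 3.2, these vectors span $R(\Pi)$. Apply Gaussian elimination and Proposition 3.1. Evaluation takes polynomial time for acyclic CQs [18], for CQs of bounded treewidth [3], and, by exhaustive search, for CQs with a fixed number of atoms. $\square$

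The same computation yields a basis of all identities, whether or not the statistic is connected.

ETH asserts that for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [10].

THEOREM 5.2. *Under ETH, none of the three problems can be solved in time $N^{o(\log N)}$. This holds even if all relations are unary, the queries have no existential variables, and $w=2$.*

Since ETH also rules out quasi-polynomial algorithms for NP-hard problems, we obtain the following.

COROLLARY 5.3. *Assume ETH. For acyclic disjuncts, and for every fixed width $w\ge2$, the three problems are neither solvable in polynomial time nor NP-hard under polynomial-time Turing reductions.*

For unrestricted disjuncts, Theorem 5.1 gives time $2^{O(\log^3N)}$ with an NP oracle. So identifiability is not $\Sigma_2^P$-hard unless all of $\Sigma_2^P$ can be solved in quasi-polynomial time with such an oracle. It does, however, capture a limited form of alternation. The proof is in the appendix.

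THEOREM 5.4. *The following problem reduces in polynomial time to each of the three problems. Given a 3-CNF formula $\varphi(\mathbf y,\mathbf z)$ with $|\mathbf y|\le(\log_2|\varphi|)^2$, decide whether $\exists\mathbf y\,\forall\mathbf z\,\neg\varphi$ holds.*

### 5.2 Proof of Theorem 5.2

A *system* consists of connected UCQs $\psi_1,\dots,\psi_s$ and $\chi$ that do not mention $\eta$, where $s\ge2$. It is *satisfiable* if some pointed instance is selected by every $\psi_j$ and rejected by $\chi$.

LEMMA 5.5. *From a system of length $M$ one can construct, in time $2^{O(s)}M^{O(1)}$, a connected statistic $\Pi$ with $n=2^s$ features such that the following hold.*

1. *If the system is satisfiable, then $R(\Pi)=\mathbb R^{n+1}$. So $\Pi$ is identifiable in both senses, and its VC dimension is $n+1$.*
2. *Otherwise, $\Pi$ is identifiable in neither sense, and its VC dimension is at most $n$.*

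PROOF. Write $[s]=\{1,\dots,s\}$. Introduce a fresh unary symbol $Z_A$ for every proper subset $A$ of $[s]$. Obtain $\psi'_j$ from $\psi_j$ by adding the disjunct $Z_A(x)$ whenever $j\in A$. Obtain $\chi'$ from $\chi$ by adding the following disjuncts:

- $Z_A(x)\wedge Z_{A'}(x)$, for all $A\ne A'$;
- $Z_A(x)\wedge q(x)$, for every $A$ and every disjunct $q$ of an original $\psi_j$.

The *pattern* of a pointed instance rejected by $\chi'$ is the set of all $j$ such that $\psi'_j$ selects it. Every proper subset $A$ is a pattern, namely that of $\{\eta(e),Z_A(e)\}$.

The full set $[s]$ is a pattern if and only if the system is satisfiable. Indeed, a solution over the original schema has pattern $[s]$. Conversely, an instance that is rejected by $\chi'$ and contains $Z_A(e)$ has pattern exactly $A$. So an instance with pattern $[s]$ contains no fact $Z_A(e)$, and it solves the original system.

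The features of $\Pi$ are
$$\pi_T=\chi'\vee\bigvee_{j\in T}\psi_j'\qquad(T\subseteq[s]).$$
Let $g_T=1-[\pi_T]$. If $\chi'$ selects a pointed instance, then every $g_T$ is $0$ on it. On an instance with pattern $A$, we have $g_T=1$ exactly when $T\subseteq[s]\setminus A$.

Suppose that the system is satisfiable, and that $a+\sum_Ta_Tg_T$ is an identity. An instance selected by $\chi'$ shows that $a=0$. For every $B\subseteq[s]$, the pattern $[s]\setminus B$ shows that $\sum_{T\subseteq B}a_T=0$. By induction on $|B|$, every $a_B$ is $0$. So there is no nontrivial identity, and Part 1 follows from Proposition 3.1.

Suppose that the system is unsatisfiable. Then $[s]\setminus A$ is nonempty for every pattern $A$, so $\sum_T(-1)^{|T|}g_T$ is an identity. The coefficients $(-1)^{|T|}$ sum to zero, and the feature values are $1-2g_T$. Hence these coefficients form an affine column dependence in every matrix $[\Pi^I]$. Part 2 follows, again using Proposition 3.1 for the VC dimension. $\square$

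We now reduce from 3-colorability. Let $G$ be a graph with $\nu$ vertices and at least one edge. Split the vertices into $s=\lceil\sqrt\nu\,\rceil$ groups of size at most $s$. For every group $j$ and every assignment $\alpha$ of three colors to its vertices, introduce a unary symbol $U_{j,\alpha}$.

Let $\psi_j=\bigvee_\alpha U_{j,\alpha}(x)$. Let $\chi$ be the disjunction of all CQs $U_{j,\alpha}(x)\wedge U_{j',\alpha'}(x)$ such that $j\ne j'$ and $\alpha\cup\alpha'$ makes some edge monochromatic. This system is satisfiable if and only if $G$ is 3-colorable.

The statistic of Lemma 5.5 then has unary relations, no existential variables, and width $2$. It is constructed in time $2^{O(\sqrt\nu)}$. An algorithm with running time $N^{o(\log N)}$ would therefore decide 3-colorability in time $2^{o(\nu)}$. $\square$

### 5.3 Disconnected UCQs

Theorem 5.1 uses connectivity only to place several witnesses in one database. Without connectivity, that step is itself hard. The following is proved in the appendix.

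THEOREM 5.6. *For statistics of width $3$ that need not be connected, linear and affine identifiability are NP-complete, even if all relations are unary.*

## 6. RELATED WORK

The framework and the three problems are due to Kimelfeld and Ré [11], who studied them for CQs and proposed considering richer query languages. Proposition 3.1 uses their disjoint-union argument. Barceló et al. [1] continued the study of separability in this framework. We know of no earlier bounds for identifiability or VC dimensionality of UCQ statistics beyond the easy ones in Section 1.1. The closest result is that of Sagiv and Yannakakis [16], which treats the score $[\pi_1]-[\pi_2]$.

Linear combinations of queries also arise in counting. Chen and Mengel [4] and Dell, Roth and Wellnitz [7] prove linear independence of the answer-counting functions of CQs, and Focke et al. [9] study the meta-complexity of counting answers to UCQs. In that line of work, a union is expanded into CQs by inclusion–exclusion. The expansion can have exponentially many terms, and our algorithm never constructs it.

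Several ingredients of our proofs have precedents. When all sets are singletons, hitting functions are monomials, and Lemma 4.5 becomes the observation behind zero tests for sparse multilinear polynomials [5, 15]. Deriving an identity test from a lower bound on representing one special polynomial follows the "hardness of representation" method of Shpilka and Volkovich [17]. The norm in Lemma 4.4 is of Bohr type. Defant, Mastyło and Pérez [6] obtain the radius $2^{1/d}-1$ for Fourier expansions of bounded functions of $d$ variables. Lemma 4.4 gives the same expression in the $\{0,1\}$ basis, with the size of the sets in place of the number of variables.

Knop et al. [12] round a fractional bound to obtain small hitting sets for the monomials of a sparse Boolean polynomial. In our setting the individual polynomials need not be sparse. The rounding in Section 4.4 is the usual greedy one [13], and blocks are familiar from the computation of cores [8]. Splitting an input into $\sqrt\nu$ groups is a standard device in the study of limited nondeterminism (see, e.g., [14]).

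## 7. CONCLUDING REMARKS

With disjunction, identifiability is no longer a matter of pairwise equivalence. It nevertheless remains local: every false linear equation among $n$ features is exposed by $w\log_2(n+1)$ facts. For connected statistics of fixed width $w\ge2$, the resulting complexity is $N^{\Theta(\log N)}$ under ETH. We leave two questions open.

*Unbounded width.* Here the upper bound is $N^{O(\log^2N)}$, while the lower bound excludes only $N^{o(\log N)}$. The gap would close if $O(\log(n+1))$ disjuncts always sufficed in Theorem 4.2. Comment 4.7 does not rule this out.

*Schema constraints.* Theorem 4.1 extends to constraints that are preserved under deletion. Foreign keys are not of this kind, and we do not know the right bound in their presence.

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Theorem 5.4

We may assume that $\varphi$ has at least one clause, and that each clause has three positions. Use a unary symbol $U_\ell$ for every literal $\ell$ over $\mathbf y$, and a 4-ary symbol $P_c$ for every clause $c$.

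We interpret a triple of truth values for $c$ as follows. At a position holding a literal over $\mathbf y$, the value is that of the *literal*. At a position holding a literal over $\mathbf z$, it is that of the *variable*. Let $\Gamma(x,o)$ be the conjunction of the following atoms:

- $U_\ell(o)$, for every literal $\ell$ over $\mathbf y$;
- $P_c(x,a_1,a_2,a_3)$, for every clause $c$ and every triple in $\{x,o\}^3$ that satisfies $c$ when $x$ is read as true and $o$ as false.

Split $\mathbf y$ into $s=\max(2,\lceil\sqrt{|\mathbf y|}\,\rceil)$ groups of size at most $s$. The UCQ $\psi_j$ has one disjunct for each assignment to group $j$. That disjunct is the conjunction of $\exists o\,\Gamma(x,o)$ with the atoms $U_\ell(x)$ for the literals that the assignment makes true.

The CQ $\chi$ has an existential variable $t_\ell$ for each literal $\ell$ over $\mathbf y$ that occurs in $\varphi$, and an existential variable $t_z$ for each $z\in\mathbf z$ that occurs in $\varphi$. Its atoms are all the $U_\ell(t_\ell)$ and, for every clause $c$, the atom $P_c(x,t_1,t_2,t_3)$ whose variables correspond to the positions of $c$. All of these queries are connected.

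For an assignment $\alpha$ to $\mathbf y$, let $K_\alpha$ consist of $\eta(e)$, the facts of $\Gamma(e,o)$, and $U_\ell(e)$ for every literal $\ell$ true under $\alpha$. Every $\psi_j$ selects $K_\alpha$. Conversely, if every $\psi_j$ selects $I$, then $K_\alpha\to I$ for some $\alpha$. So the system is satisfiable if and only if $\chi$ rejects some $K_\alpha$.

A homomorphism from $\chi$ to $K_\alpha$ can send $t_\ell$ to $e$ only if $\ell$ is true under $\alpha$. Its values on the $t_z$ therefore satisfy $\varphi(\alpha,\mathbf z)$. Conversely, a satisfying assignment gives a homomorphism, by sending each $t_\ell$ and $t_z$ to its truth value. Hence the system is satisfiable if and only if $\exists\mathbf y\,\forall\mathbf z\,\neg\varphi$ holds. Since $s=O(\log|\varphi|)$, both this construction and that of Lemma 5.5 take polynomial time. $\square$

### A.2 Proof of Theorem 5.6

*Membership.* If $[\Pi^I]$ has linearly or affinely independent columns, then so does a submatrix with at most $n$ of its rows. Keep the $\eta$-facts of the corresponding entities, and one homomorphic image of a disjunct for each $+1$ entry. By monotonicity, these rows are unchanged. The resulting instance has at most $n+3n^2$ facts, and it can be guessed and checked in polynomial time.

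*Hardness.* Let $G$ be a graph on $\{1,\dots,\nu\}$ with at least one edge. With $\alpha$ ranging over three colors, define the sentences
$$\psi_j=\bigvee_\alpha\exists y\,U_{j,\alpha}(y),\qquad
\chi=\bigvee_{\{j,j'\}\text{ an edge}}\ \bigvee_\alpha\ \exists y,y'\,\bigl(U_{j,\alpha}(y)\wedge U_{j',\alpha}(y')\bigr).$$
For every vertex $j$, the statistic contains the pair
$$A_j(x),\qquad A_j(x)\vee\bigl(B_j(x)\wedge\psi_j\bigr).$$
It also contains the pair
$$A_0(x),\qquad \bigl(A_0(x)\wedge B_0(x)\bigr)\vee\bigl(A_0(x)\wedge\chi\bigr).$$
After distributing the conjunctions, these are UCQs of width at most $3$.

If $G$ is not 3-colorable, then every instance falsifies some $\psi_j$ or satisfies $\chi$. In either case two columns coincide, so the statistic is identifiable in neither sense.

If $G$ is 3-colorable, take the $U$-facts of a proper coloring on a constant that is not an entity. Add one entity for every combination of memberships in the relations $A_j$ and $B_j$, for $0\le j\le\nu$. On this instance, the indicators of the features are the multilinear polynomials $A_j$ and $A_j+B_j-A_jB_j$ for $j\ge1$, together with $A_0$ and $A_0B_0$. These polynomials and the constant $1$ are linearly independent. Hence the $\pm1$ columns are linearly independent, and the statistic is identifiable in both senses. $\square$
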